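\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{LC\textsuperscript{3}}
\newcommand{\Reg}{\E[\textsc{Regret}_T]}
\newcommand{\Ball}{\textsc{Ball}}
\newcommand{\dX}{d_{\mathcal X}}
\newcommand{\aL}{\alpha_{\mathrm{Lip}}}
\newcommand{\aG}{\alpha_{\mathrm{Gro}}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\Bd}{\mathcal{B}_T}

\title{How Many Moments Does \\ Online Nonlinear Control Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic control of an unknown system whose mean dynamics are linear in known features and whose noise is Gaussian. Kakade et al.\ (2020) proved that the optimistic algorithm \LC{} has $\sqrt T$ regret when the cumulative cost has a bounded second moment. We determine how many moments are needed. The answer depends on the \emph{stability} of the closed loop. For contractions with Lipschitz constant $L$, a moment of order $1+L^2$ suffices at every horizon, and no lower order does. If the feedback may be discontinuous and $L$ bounds only its growth, the threshold is $1/(L^4+(1-L^2)^2)$, until it reaches two at $L=1/\sqrt2$. Below each threshold we find the minimax regret exponent $\alpha$, and \LC{} attains it with no knowledge of the moment or of $L$. On a fixed finite dimensional system with light-tailed features, the exponent improves to $2\alpha/(1+2\alpha)$. This is also optimal, and neither optimism nor Thompson sampling attains it.
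\end{abstract}

\section{Introduction}

Costs in continuous control are seldom bounded. Collisions and large excursions carry steep penalties, and under Gaussian noise a controller cannot rule them out. A learning guarantee therefore needs an assumption on the tails of the cost. For the kernelized nonlinear regulator, \citet{kakade} found a mild one: the cumulative cost of each policy should have a bounded second moment from the starting state. They used it to prove a $\sqrt T$ regret bound.

Experience with bandits suggests that two is the right number. When rewards have only $p<2$ moments, the minimax regret is of order $T^{1/p}$ \citep{bubeck}. The hard instances attach a large payoff to a rare event, which then matters a great deal and is seldom observed.

In a control system, however, the cost is charged to a \emph{noisy} state. Suppose a rare branch of the dynamics leads to a region with a large penalty. Ordinary trajectories also reach that region through noise alone, and they use up part of the moment budget. How large the penalty can be then depends on how far the dynamics can separate rare trajectories from ordinary ones. This suggests that stability can substitute for moments. We show that it can, and compute by how much.

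\paragraph{The Control Problem.} An episode starts at a fixed $x_0\in\R^{\dX}$ and evolves as
\[
x_{h+1}=W^\star\phi(x_h,u_h)+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,\sigma^2I),\qquad h=0,\dots,H-1,
\]
with independent noise. The control set is arbitrary. The feature map $\phi$ is known and takes values in a Hilbert space of dimension $d_\phi\le\infty$. The linear map $W^\star$ is unknown, apart from a bound $\|W^\star\|\le B_W$. A policy is a map $u_h=\pi(x_h,h)$ from a given class $\Pi$. We write $J^\pi(c,W)$ for the expectation of $\sum_{h=0}^{H-1}c(x_h,u_h)$ when $\pi$ is run in the model $W$.

In episode $t$ the learner sees a cost $c^t\ge0$, runs some $\pi^t\in\Pi$, and observes the trajectory. Its expected regret is
\[
\Reg=\E\sum_{t=0}^{T-1}\Big(J^{\pi^t}(c^t,W^\star)-\inf_{\pi\in\Pi}J^\pi(c^t,W^\star)\Big).
\]
The \emph{closed-loop maps} are $f^\pi_h(x)=W^\star\phi(x,\pi(x,h))$. Throughout, $H\ge3$. For a gain $L>0$, put
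\begin{equation}\label{eq:rho}
K^2=\sum_{j=1}^{H-2}L^{2j},\qquad \rho=\frac{K^2}{1+K^2},\qquad \bar\rho=\min\{\rho,\tfrac12\}.
\end{equation}
For the linear loop $f(x)=Lx$, the number $\rho$ is the squared correlation between $x_{H-2}$ and $x_{H-1}$ in each coordinate. It increases to $\min\{L^2,1\}$ as $H\to\infty$.

\paragraph{Our Contributions.} The main result identifies the minimax regret for every moment between one and two.

\begin{theorem}[Informal statement; finite dimensional case]
Fix $H$ and $\dX\ge2$. Suppose the cumulative costs have bounded $p$-th moments, with $1<p\le2$, and the information gain is $O(d_\phi\log T)$. For $T\ge d_\phi^2\ge4$, the minimax regret is $d_\phi^{2-2\alpha}\,T^{\alpha\pm o(1)}$, and \LC{} attains it. The exponent $\alpha$ is $1/2$ when $p$ is at least the critical moment below. Otherwise it is given by the last column.
\begin{center}\upshape
\begin{tabular}{lcc}
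\toprule
Closed-loop maps & Critical moment & Exponent below it\\
\midrule
arbitrary & $2$ & $1/p$\\[6pt]
growth at most $L\|x\|+O(\sigma)$ & $\dfrac1{\bar\rho^2+(1-\bar\rho)^2}$ & $1-\dfrac{1-1/p}{4\bar\rho(1-\bar\rho)}$\\[12pt]
$L$-Lipschitz & $1+\rho$ & $\dfrac{\rho}{\rho+p-1}$\\[6pt]
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For example, with gain $L=1/2$ and a long horizon, Lipschitz feedback needs $1.25$ moments and discontinuous feedback needs $1.6$. We also establish the following.
\begin{itemize}
\item (\emph{Infinite dimensions}) The bounds for \LC{} depend on the feature dimension only through the information gain. In the Lipschitz case the bound has no hidden dependence on $L$, $H$ or $\dX$, and it holds at the critical moment itself.
\item (\emph{Bounded features}) If $\|\phi\|\le B$, every $p>1$ gives $\sqrt T$ regret. The price is a factor $\exp\big(\frac{2-p}{2(p-1)}R^2\big)$, where $R=BB_W/\sigma$. The coefficient of $R^2$ is optimal.
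\item (\emph{Limits of optimism}) If the system is fixed as $T$ grows, an initial probing phase lowers the exponent to $2\alpha/(1+2\alpha)$, which is below $2/3$ for every $p>1$. Without any stability this equals $2/(p+2)$. We prove a matching lower bound, and show that \LC{} and Thompson sampling can remain at $\alpha$.
\end{itemize}

The upper bounds come from a hypercontractive form of the self-bounding lemma of \citet{kakade}. The lower bounds all come from one construction, in which the plant is linear and the state is two dimensional.

\paragraph{Notation.} We use $\|\cdot\|$ for Euclidean and operator norms, $\|X\|_{L^q}=(\E|X|^q)^{1/q}$, and $q'=q/(q-1)$. All maps are assumed measurable.

\section{Related Work}

The model is due to \citet{mania}, and the closest earlier result is the regret bound of \citet{kakade}. Later work on instance-optimal exploration \citep{wagenmaker} and on logarithmic regret \citep{jwang} keeps a second moment assumption. \citet{zwang} obtain nearly horizon-free, variance-dependent bounds for model-based learning with bounded returns. \citet{flynn} analyze posterior sampling with Gaussian process dynamics on unbounded state spaces. \citet{ito} treat known linear systems whose noise has only two moments. We know of no regret bound for the kernelized nonlinear regulator that allows the cost to have infinite variance.

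Rewards with $p<2$ moments have been studied in multi-armed bandits \citep{bubeck}, linear bandits \citep{shao,tajdini} and reinforcement learning \citep{zhuang,huang}. There the exponent is $1/p$, as in the first row of our table. The other two rows depend on the dynamics and have no counterpart in those results. Our lower bound combines their device of a rare large payoff with the usual hypercube argument \citep[Chapter~24]{book}. That optimism and Thompson sampling neglect informative but suboptimal actions is known from \citet{endopt}. Paying for such actions is the source of the $T^{2/3}$ rate in partial monitoring \citep{bartok}.

The analytic tools are classical. For a linear closed loop, our smoothing inequality is the hypercontractivity theorem of \citet{nelson}. Its extension to Lipschitz loops combines the Harnack inequality of \citet{fywang} with the Hamilton--Jacobi inequality of \citet{bgl}, and we claim no novelty for that step. For discontinuous feedback the extremal drift has a two-point law. \citet{block} use widely separated atoms in a similar way for the Gaussian-smoothed Wasserstein distance. They also find a transition at $K=1$, and the expression $(1+K^2)^2/(1+K^4)$ appears in their rate for $K>1$. The same expression is our critical moment for $K<1$.

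\section{Main Results}

\subsection{The \LC{} algorithm}

We recall the algorithm of \citet{kakade}. Let $\phi^t_h=\phi(x^t_h,u^t_h)$, $\lambda=\sigma^2/B_W^2$ and $\Sigma^t=\lambda I+\sum_{i<t}\sum_h\phi^i_h(\phi^i_h)^\top$. Let $\overline W^t$ be the ridge estimate of $W^\star$, with regularizer $\lambda$, from the first $t$ episodes. The set $\Ball^0$ is $\{W:\|W\|\le B_W\}$. For $t\ge1$,
\[
\Ball^t=\big\{W:\|(W-\overline W^t)(\Sigma^t)^{1/2}\|^2\le\beta^t\big\},\quad
\beta^t=C_1\sigma^2\big(\dX+\log t+\log\det(\Sigma^t/\lambda)\big),
\]
where $C_1$ is a large enough absolute constant. The algorithm runs the policy $\pi^t$ from
\begin{equation}\label{eq:lc}
(\pi^t,W^t)\in\operatorname*{arg\,min}_{\pi\in\Pi,\ W\in\Ball^t}J^\pi(c^t,W).
\end{equation}
Like theirs, our results are statistical.

\begin{asm}[Planning oracle]\label{asm:oracle}
A solution of \eqref{eq:lc} exists and is available to the learner.
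\end{asm}

\subsection{Regret Bounds Below Two Moments}

\begin{asm}[Bounded $p$-th moments at $x_0$]\label{asm:moment}
For some $p\in(1,2]$ and $M<\infty$, every $\pi\in\Pi$ and every $c^t$ satisfy $\big\|\sum_{h=0}^{H-1}c^t(x_h,u_h)\big\|_{L^p}\le M$ when $\pi$ is run in $W^\star$.
\end{asm}

Both assumptions are in force in all upper bounds. Let $\gamma_T$ be the information gain, that is, the supremum of $\E\log\det(\Sigma^T/\lambda)$ over algorithms. Define
\[
\widetilde d_T^{\,2}=(1+\gamma_T)(\gamma_T+\dX+\log T+H),\qquad
\Bd(\alpha)=M\,\widetilde d_T^{\,2-2\alpha}(HT)^\alpha .
\]
Theorem~3.2 of \citet{kakade} gives regret $O(\Bd(1/2))$ when $p=2$.

\subsubsection*{The General Case}

\begin{theorem}[\LC{} regret with $p$ moments]\label{thm:general}
For an absolute constant $C$, \LC{} satisfies $\Reg\le C\sqrt{p'}\;\Bd(1/p)$.
\end{theorem}

\subsubsection*{The Stable Case, with Bounded Gain}

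We consider two conditions. Each concerns only the true model and must hold for all $\pi\in\Pi$ and all $h$.
\begin{itemize}
\item[] (Lip) \ The map $f_h^\pi$ is $L$-Lipschitz.
\item[] (Gro) \ $\|f_h^\pi(x)\|\le L\|x\|+R\sigma$ for all $x$, and $\|x_0\|\le R\sigma$.
\end{itemize}
The second allows switching controllers and discontinuous features. With $\rho,\bar\rho$ as in \eqref{eq:rho}, set
\[
\aL=\max\Big\{\frac12,\ \frac{\rho}{\rho+p-1}\Big\},\qquad
\aG=\max\Big\{\frac12,\ 1-\frac{1-1/p}{4\bar\rho(1-\bar\rho)}\Big\}.
\]

\begin{theorem}[\LC{} regret with bounded gain]\label{thm:stable}
\leavevmode
\begin{enumerate}
\item[(i)] Under (Lip), $\Reg\le C\sqrt{p'\log(HT)}\;\Bd(\aL)$ for an absolute constant $C$.
\item[(ii)] Under (Gro), $\Reg\le C\,\Bd(\alpha)$ for every $\alpha\in(\aG,1)$, where $C$ depends only on $\alpha,p,L,R,H,\dX$. If $p>1/(\bar\rho^2+(1-\bar\rho)^2)$, this also holds for $\alpha=1/2$.
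\end{enumerate}
\end{theorem}

\begin{remark}[Continuity of the feedback]
Since $\rho<1$, a Lipschitz loop never needs two full moments. If $L<1$, then $1+L^2$ moments suffice for all $H$. Under (Gro), in contrast, $\aG=1/p$ once $K\ge1$. This happens at long horizons for every $L>1/\sqrt2$, including gains at which the system is stable.
\end{remark}

\subsubsection*{The Case of Bounded Features}

\begin{theorem}[\LC{} regret with bounded features]\label{thm:bounded}
Suppose $\|\phi\|\le B$, and let $R=BB_W/\sigma$. For a constant $C_p$ depending only on $p$,
\[
\Reg\le C_p(1+R)\exp\Big(\frac{2-p}{2(p-1)}R^2\Big)\,\Bd(1/2).
\]
\end{theorem}

\subsection{Matching Lower Bounds}

In a lower bound the learner knows everything except which member of a set $\mathcal W$ is $W^\star$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $p\in(1,2]$, $H\ge3$ and $d\ge1$. In each case below there is a problem with $\sigma=M=B_W=1$, $\dX=2$, $d_\phi=d+1$, a finite policy class and a single cost function, such that every $W^\star\in\mathcal W$ satisfies Assumption~\ref{asm:moment} and the stated condition.
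\begin{enumerate}
\item[(i)] Let $L>0$ and $T\ge d^2$. Under (Lip) with $\alpha=\aL$, or under (Gro) with $R=1$ and $\alpha=\aG$, every algorithm has
\[
\sup_{W^\star\in\mathcal W}\Reg\ge d^{2-2\alpha}\,T^\alpha\exp\Big(-C\sqrt{1+\log(T/d^2)}\Big),
\]
where $C$ depends only on $p,L,H$.
\item[(ii)] Let $R\ge2$ and $T\ge d^2e^{2R^2/(p-1)}$. With $\|\phi\|\le R$, every algorithm has
\[
\sup_{W^\star\in\mathcal W}\Reg\ge d\sqrt T\,\exp\Big(\frac{2-p}{2(p-1)}R^2-C_pR\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Tightness]
These problems have $\widetilde d_T=O(d\log T)$. Part (i) therefore matches Theorem~\ref{thm:stable} in both $d$ and $T$, up to $T^{o(1)}$. Taking $L=1$ in (Gro) does the same for Theorem~\ref{thm:general}.
\end{remark}

\begin{remark}[Signal-to-noise ratio]
At $p=2$ the finite dimensional bound of \citet{kakade} is logarithmic in $R$. By part (ii), the true dependence is exponential in $R^2$ as soon as $p<2$.
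\end{remark}

\subsection{Fixed Systems and the Limits of Optimism}

The policy class in Theorem~\ref{thm:lower} depends on $T$. We now hold $\phi$ and $\Pi$ fixed, with $d_\phi<\infty$. Let $\mathcal V$ be the smallest subspace that almost surely contains the features under every policy. Choose at most $d_\phi$ \emph{probing policies} whose features together span $\mathcal V$ in this sense. The states have a positive density in every model, so this choice does not depend on $W^\star$.

\begin{theorem}[Fixed systems]\label{thm:fixed}
Let $\alpha$ be $1/p$ in the general case, $\aL$ under (Lip), or $\aG$ under (Gro). Suppose $\alpha>1/2$, and put $\alpha^\circ=2\alpha/(1+2\alpha)$.
\begin{enumerate}
\item[(i)] Suppose $d_\phi<\infty$ and $\sup_{\pi,h}\E\|\phi(x_h,u_h)\|^r<\infty$ for every $r\geq1$. Run each probing policy $\lceil T^{\alpha^\circ}\rceil$ times, and then run \LC{} using all the data. Then $\Reg\le MT^{\alpha^\circ+o(1)}$, uniformly over costs that satisfy Assumption~\ref{asm:moment}.
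\item[(ii)] In each of the three cases there are a system with $\dX=d_\phi=2$, a set $\mathcal W$ on which (i) holds uniformly, and two cost sequences with $M=2$. None of these depends on $T$, and they have the following properties.
\begin{itemize}
\item On the first sequence, every algorithm has $\sup_{\mathcal W}\Reg\ge T^{\alpha^\circ-o(1)}$.
\item On the second, $\sup_{\mathcal W}\Reg\ge T^{\alpha-o(1)}$ for every algorithm in which each $\pi^t$ minimizes $J^\pi(c^t,W)$ for some $W$.
\end{itemize}
\end{enumerate}
\end{theorem}

The last class of algorithms includes \LC{}, certainty equivalence, and Thompson sampling with any rescaling of the posterior. Since $1/2<\alpha^\circ<\alpha$, fixing the system changes the rate but leaves the critical moment where it was.

\subsection{Proof Techniques}\label{sec:tech}

A model error at step $h$ affects the cost only through the cost-to-go averaged over the next noise vector. That average can have more moments than the cost itself. To state this, fix a slack $\eta\in(0,1)$ and put
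\[
\tau=(1-\eta)(p-1),\qquad s=\frac p{1+\tau}\in(1,p),\qquad\text{so that } s'=p'/\eta .
\]
For a function $g\ge0$ on states, let $G(m)=(\E\, g(m+\epsilon)^s)^{1/s}$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. Write $m_h=W^\star\phi(x_h,u_h)$ for the drift. We call the system \emph{$(q,A)$-smoothing} if
\[
\|G(m_h)\|_{L^q}\le A\,\|g(x_{h+1})\|_{L^p}\qquad\text{for all }\pi\in\Pi,\ h\le H-2,\ g\ge0 .
\]

\begin{lemma}[Hypercontractive Simulation Lemma]\label{lem:sim}
Suppose the system is $(q,A)$-smoothing with $q>1$, and $c$ satisfies Assumption~\ref{asm:moment}. For every $\pi\in\Pi$ and every $W$,
\[
J^\pi(c,W^\star)-J^\pi(c,W)\le 2AM\sqrt{p'/\eta}\ \sum_{h=0}^{H-2}\|a_h\|_{L^{q'}},
\]
where $a_h=\min\{1,\|(W-W^\star)\phi(x_h,u_h)\|/\sigma\}$ and the trajectory is that of $\pi$ in $W^\star$.
\end{lemma}

The elliptical potential controls $\sum_h\E a_h^2$, so the lemma gives regret exponent $1/q$ for $q\le2$. It remains to find the largest $q$ in each class. All cases follow from one inequality that compares Gaussian averages at two points (Lemma~\ref{lem:harnack}). Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds.

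\section{Examples}

\subsection{Obstacle Avoidance}
Let the state be planar, and add the repulsive potential $1/\|x-o\|$, with $o\ne x_0$, to a bounded cost. The density of $x_1$ is positive and continuous at $o$, so every policy has an infinite second moment. On the other hand, each $x_h$ with $h\ge1$ has density at most $1/(2\pi\sigma^2)$, so Assumption~\ref{asm:moment} holds for every $p<2$. Thus \LC{} has regret $\widetilde O(\widetilde d_T\sqrt T)$ under (Lip) with any $L$. The same is true for any bounded features, such as random Fourier features.

\subsection{Exponential Penalties}
Let $c(x,u)=\exp(\nu\|x\|^2/2\sigma^2)$, and assume (Lip) with $f_h^\pi(0)$ uniformly bounded. For $h<H$, the norm $\|x_h\|$ is at most a constant plus $\sqrt{1+K^2}$ times the norm of the stacked noise vector. So Assumption~\ref{asm:moment} holds when $p\nu<1-\rho$. For the loop $f(x)=Lx$ this condition is also necessary, and a second moment requires $\nu<(1-\rho)/2$. Theorem~\ref{thm:stable} extends the $\sqrt T$ guarantee to $\nu<(1-\rho)/(1+\rho)$. For small $L$ this is nearly the whole range $\nu<1-\rho$ in which that loop has finite expected cost.

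\section{Discussion}

The second moment assumption is necessary for $\sqrt T$ regret over all kernelized nonlinear regulators. It is necessary even over stable ones, if the feedback may jump and $K\ge1$. Otherwise stability reduces the number of moments required, by the amounts computed here. Several questions remain.

\paragraph{Lower order factors:} Our lower bounds treat $H$ as a constant, and we do not claim that the horizon dependence is optimal. The constant in Theorem~\ref{thm:stable}(ii) can be exponential in $H\dX$ and $R^2$. At the critical moment under (Gro), we leave a gap of $T^{o(1)}$.

\paragraph{Adaptive probing:} \LC{} needs neither $p$ nor $L$, but the length of the probing phase depends on $\alpha$. We do not know whether $\alpha^\circ$ can be attained without this knowledge.

\paragraph{Controllers with memory:} Theorems~\ref{thm:stable} and~\ref{thm:bounded} use that policies are Markov, so that the past reaches the future only through a noisy state. It would be useful to know which limited forms of memory preserve the gain.

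\appendix

\section{Additional Notation}

Dividing $x$ and $\phi$ by $\sigma$ leaves $W^\star$, $L$, $R$, $\gamma_T$ and the algorithm unchanged, so we take $\sigma=1$. We write $\n_m$ for the density of $\mathcal N(m,I)$, with $\n=\n_0$, and $\bar\Phi$ for the standard normal upper tail. For $r\ge0$,
\begin{equation}\label{eq:tail}
\n(r+1)\le\bar\Phi(r)\le e^{-r^2/2}.
\end{equation}
With $\eta,\tau,s,G$ as in Section~\ref{sec:tech}, we also set
\[
\Psi(m)=\E\,g(m+\epsilon)^p,\qquad \Lambda_w=w(1+w/\tau)\quad(0\le w\le1).
\]
Finally, $\E_t$ denotes expectation given everything determined before the noise of episode $t$ is drawn, including $c^t$ and $\pi^t$.

\section{Upper Bound Analysis}\label{app:upper}

\subsection{Simulation Analysis}

The first step of the next proof plays the role of the optional stopping lemma of \citet{kakade}. We use likelihood ratios in place of a stopping time.

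\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We may assume $J^\pi(c,W)<\infty$. Let $\Delta_h=(W-W^\star)\phi(x_h,u_h)$. The likelihood ratio of $W$ to $W^\star$ for the $h$-th transition is $\ell_h=\exp(\langle\Delta_h,\epsilon_h\rangle-\|\Delta_h\|^2/2)$. We have
\[
1-\prod_{h<k}\ell_h\le1-\prod_{h<k}\min\{\ell_h,1\}\le\sum_{h<k}(1-\ell_h)_+ .
\]
Since $c\ge0$, it follows that
\[
J^\pi(c,W^\star)-J^\pi(c,W)=\sum_{k=0}^{H-1}\E\Big[c(x_k,u_k)\Big(1-\prod_{h<k}\ell_h\Big)\Big]\le\sum_{h=0}^{H-2}\E\big[(1-\ell_h)_+\,g_h(x_{h+1})\big].
\]
Here $g_h(x_{h+1})=\E[\sum_{k>h}c(x_k,u_k)\mid x_1,\dots,x_{h+1}]$, which depends only on $x_{h+1}$ because $\pi$ is Markov. Jensen's inequality gives $\|g_h(x_{h+1})\|_{L^p}\le M$.

Let $\zeta_h$ be the component of $\epsilon_h$ along $\Delta_h$, or along a fixed axis if $\Delta_h=0$. It is standard normal given $x_h$, and
\[
(1-\ell_h)_+\le\min\big\{1,\ \|\Delta_h\||\zeta_h|+\|\Delta_h\|^2/2\big\}\le a_h(1+|\zeta_h|).
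\]
Apply H\"older's inequality conditionally on $x_h$, with exponents $s$ and $s'$, and use $\|1+|\zeta_h|\|_{L^{s'}}\le2\sqrt{s'}$. With $G_h$ formed from $g_h$, the $h$-th term is at most
\[
2\sqrt{s'}\,\E[a_hG_h(m_h)]\le2\sqrt{s'}\,\|a_h\|_{L^{q'}}\|G_h(m_h)\|_{L^q}\le2\sqrt{s'}AM\|a_h\|_{L^{q'}}.\qedhere
\]
\end{proof}

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
For every $\eta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] Every system is $(p,1)$-smoothing.
\item[(b)] Under (Lip), the system is $(q,1)$-smoothing with $q=p\,(1+1/(\Lambda_1K^2))$.
\item[(c)] Under (Gro), suppose $q\in(1,2]$ and $w\in[0,1]$ satisfy
\begin{equation}\label{eq:cond}
p/q>1-w+\Lambda_wK^2 .
\end{equation}
Then the system is $(q,A)$-smoothing, where $A$ depends only on $p,q,w,\eta,L,R,H,\dX$.
\item[(d)] If $\|W^\star\phi\|\le R$ everywhere, the system is $(2,\exp(2\Lambda_wR^2/p))$-smoothing with $w=1-p/2$.
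\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\pi$ and $h\le H-2$. By monotone convergence and scaling, assume that $g$ is bounded and $\E\Psi(m_h)=\|g(x_{h+1})\|_{L^p}^p\le1$. Part (a) follows from $G^p\le\Psi$. This also settles $h=0$ in every part, because $m_0$ is deterministic. For $h\ge1$, write $m_h=F(\xi)$, where $\xi=(\epsilon_0,\dots,\epsilon_{h-1})$ is standard Gaussian.

(b) Unrolling the recursion and applying Cauchy--Schwarz gives
\[
\|F(\xi)-F(\tilde\xi)\|\le\sum_{j=1}^hL^j\|\epsilon_{h-j}-\tilde\epsilon_{h-j}\|\le K\|\xi-\tilde\xi\| .
\]
Let $\omega=p/q\in(0,1)$, so that $\Lambda_1K^2(1-\omega)=\omega$. For arbitrary points $\xi$ and $y$, put $\tilde\xi=\omega\xi+(1-\omega)y$. Lemma~\ref{lem:harnack} with $w=1$ yields
\[
\Psi(F(\tilde\xi))\ge G(F(\xi))^p\,e^{-\omega(1-\omega)\|\xi-y\|^2/2}.
\]
The Gaussian density satisfies $\n(\tilde\xi)=\n(\xi)^\omega\n(y)^{1-\omega}e^{\omega(1-\omega)\|\xi-y\|^2/2}$. Multiplying the two relations,
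\[
\Psi(F(\tilde\xi))\,\n(\tilde\xi)\ge\big(G(F(\xi))^q\,\n(\xi)\big)^\omega\,\n(y)^{1-\omega}.
\]
Lemma~\ref{lem:pl} now gives $1\ge\E\Psi(m_h)\ge(\E G(m_h)^q)^\omega$.

(c) Unrolling the recursion now gives $\|m_h\|\le C_0+K\|\xi\|$, where $C_0$ depends only on $L,R,H$. Put $r=C_0+K\sqrt{3H\dX}$. By Markov's inequality, $\Pr(\|m_h\|\le r)\ge2/3$ and $\Pr(\Psi(m_h)\le2)\ge1/2$. Hence there is a point $\tilde m$ with $\|\tilde m\|\le r$ and $\Psi(\tilde m)\le2$.

Let $\omega=(1-w)q/p$, which is less than $1$ by \eqref{eq:cond}. Lemma~\ref{lem:harnack} and H\"older's inequality give
\[
\E G(m_h)^q\le4\,\E\Big[\Psi(m_h)^\omega e^{\frac{q\Lambda_w}{2p}\|m_h-\tilde m\|^2}\Big]
\le4\Big(\E\exp\Big(\frac{q\Lambda_w\,(C_0+r+K\|\xi\|)^2}{2p(1-\omega)}\Big)\Big)^{1-\omega}.
\]
The last expectation is finite when $q\Lambda_wK^2<p(1-\omega)$, which is \eqref{eq:cond}.

(d) There is a point $\tilde m$ with $\|\tilde m\|\le R$ and $\Psi(\tilde m)\le1$. Since $2(1-w)/p=1$ and $\|m_h-\tilde m\|\le2R$, Lemma~\ref{lem:harnack} gives $G(m_h)^2\le\Psi(m_h)\exp(4\Lambda_wR^2/p)$. Take expectations.
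\end{proof}

\subsection{Regret Analysis (and proofs of Theorems~\ref{thm:general}, \ref{thm:stable} and~\ref{thm:bounded})}

Let $\mathcal E_t$ be the event $W^\star\in\Ball^t$, and let $Z_t=\min\{1,\sum_h(\phi_h^t)^\top(\Sigma^t)^{-1}\phi_h^t\}$. We use Lemmas~B.5 and~B.6 of \citet{kakade}, which hold for any adaptive choice of policies and do not involve the costs:
\begin{equation}\label{eq:known}
\sum_{t\ge0}\Pr(\mathcal E_t^c)\le\frac12,\qquad \sum_{t<T}Z_t\le2\log\det(\Sigma^T/\lambda).
\end{equation}

\begin{lemma}[From Smoothing to Regret]\label{lem:regret}
If the system is $(q,A)$-smoothing with $q\in(1,2]$ and $A\ge1$, then \LC{} satisfies $\Reg\le CA\sqrt{p'/\eta}\;\Bd(1/q)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Each episode has regret at most $M$. By \eqref{eq:known}, episode $0$ and the episodes where $\mathcal E_t$ fails contribute at most $3M/2\le\frac32\Bd(1/q)$ in total.

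On $\mathcal E_t$, optimism bounds the regret of episode $t$ by $J^{\pi^t}(c^t,W^\star)-J^{\pi^t}(c^t,W^t)$. Apply Lemma~\ref{lem:sim}, writing $a_h^t$ for its errors. Put $b=1/q'\le1/2$. Since $a_h^t\in[0,1]$ and $q'\ge2$, the conditional $L^{q'}$ norm of $a_h^t$ is at most $(\E_t(a_h^t)^2)^b$.

For $t\ge1$, both $W^t$ and $W^\star$ lie in $\Ball^t$, so
\begin{equation}\label{eq:width}
(a_h^t)^2\le\min\{1,\,4\beta^t(\phi_h^t)^\top(\Sigma^t)^{-1}\phi_h^t\}.
\end{equation}
Hence $\sum_h(a_h^t)^2\le(4\beta^t+H)Z_t$. By concavity of $x\mapsto x^b$ and monotonicity of $\beta^t$, and then by H\"older's inequality with $2b\le1$,
\begin{align}
\E\sum_{t=1}^{T-1}\mathbf 1(\mathcal E_t)\sum_h\big(\E_t(a_h^t)^2\big)^b
&\le(HT)^{1-b}\,\E\Big[(4\beta^T+H)^b\Big(\sum_{t<T}\E_tZ_t\Big)^b\Big]\notag\\
&\le(HT)^{1-b}\,(4\E\beta^T+H)^b\,(2\gamma_T)^b\ \le\ C(HT)^{1-b}\,\widetilde d_T^{\,2b}.\label{eq:sum}
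\end{align}
Multiplying by $2AM\sqrt{p'/\eta}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Combine Lemma~\ref{lem:smooth}(a) and Lemma~\ref{lem:regret} with $\eta=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) Let $\bar p=p+(p-1)/K^2=(\rho+p-1)/\rho$. The exponent in Lemma~\ref{lem:smooth}(b) is $q_0=p+\frac{p\tau}{(1+\tau)K^2}$, and it lies between $(1-\eta)\bar p$ and $\bar p$. Thus $q=\min\{2,q_0\}$ satisfies $\aL\le1/q\le\aL+\eta$. Take $\eta=1/\log(HT)$. As $\widetilde d_T\ge1$, we get $\Bd(1/q)\le(HT)^\eta\Bd(\aL)=e\,\Bd(\aL)$. Now apply Lemma~\ref{lem:regret}.

(ii) Set $q=1/\alpha$. At $\eta=0$, condition \eqref{eq:cond} reads
\[
\alpha>\frac1p\Big(1-(1-K^2)w+\frac{K^2w^2}{p-1}\Big).
\]
It suffices to find $w\in[0,1]$ satisfying this, since a strict inequality persists for small $\eta>0$.

If $K\ge1$, take $w=0$. The right side is then $1/p=\aG$. If $K<1$, let $w_*=(p-1)(1-K^2)/(2K^2)$. When $w_*\le1$, the choice $w=w_*$ makes the right side
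\[
1-\Big(1-\frac1p\Big)\frac{(1+K^2)^2}{4K^2}=1-\frac{1-1/p}{4\rho(1-\rho)} .
\]
This is at most $\aG$, and it is below $1/2$ exactly when $p>1/(\rho^2+(1-\rho)^2)$. When $w_*>1$, the choice $w=1$ gives $K^2/(p-1)<1/2$. Lemmas~\ref{lem:smooth}(c) and~\ref{lem:regret} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For $w=1-p/2$ and $\eta\le1/2$,
\[
\frac{2\Lambda_w}p\le\frac1{1-\eta}\cdot\frac{2w}p\Big(1+\frac w{p-1}\Big)\le(1+2\eta)\frac{2-p}{2(p-1)}.
\]
Apply Lemmas~\ref{lem:smooth}(d) and~\ref{lem:regret} with $\eta=1/(2+R^2)$.
\end{proof}

\subsection{Probing Analysis (and proof of Theorem~\ref{thm:fixed}(i))}

Fix a small $\varepsilon>0$. The preceding proofs supply constants $\eta,A$ and $q\in(1,2)$ such that $\alpha\le1/q\le\alpha+\varepsilon$ and the system is $(q,A)$-smoothing. Implied constants below may depend on $\varepsilon$ and the system, but not on $T$ or the costs. Jensen's inequality gives $\gamma_T=O(\log T)$, and hence $\widetilde d_T=O(\log T)$.

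Let $n=\lceil T^{\alpha^\circ}\rceil\ge\sqrt T$. The probing phase has regret at most $Md_\phi n$. Let $\Gamma$ be the sum of $\E\sum_h\phi_h\phi_h^\top$ over the probing policies. It is positive definite on $\mathcal V$. For a later episode $t$, let $\mathcal G_t$ be the event that
\begin{itemize}
\item $\mathcal E_t$ holds,
\item all features seen before episode $t$ have norm at most $T^\varepsilon$, and
\item $\Sigma^t\succeq n\Gamma/2$.
\end{itemize}
The second condition fails with probability $O(1/T)$, by Markov's inequality with a high moment and a union bound. The third fails with probability $O(n^{-2})=O(1/T)$, by the fourth moment bound for an average of $n$ i.i.d.\ matrices. So the episodes where $\mathcal G_t$ fails contribute $O(M)$.

On $\mathcal G_t$ we have $\beta^t=O(\log T)$. Since $\phi_h^t\in\mathcal V$, \eqref{eq:width} shows that whenever $\|\phi_h^t\|\le T^\varepsilon$,
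\[
a_h^t\le\bar a:=CT^\varepsilon\sqrt{(\log T)/n}.
\]
Also $\|\phi_h^t\|>T^\varepsilon$ has conditional probability $O(T^{-q'})$. Therefore
\[
\big(\E_t(a_h^t)^{q'}\big)^{1/q'}\le\bar a^{\,2/q-1}\big(\E_t(a_h^t)^2\big)^{1/q'}+O(1/T).
\]
Insert this into Lemma~\ref{lem:sim} and sum as in \eqref{eq:sum}. The result is
\[
\Reg=O\big(Mn+M\bar a^{\,2/q-1}T^{1/q}\log T\big)=O\big(MT^{3\varepsilon}(n+T^\alpha n^{1/2-\alpha})\big).
\]
Both $n$ and $T^\alpha n^{1/2-\alpha}$ are of order $T^{\alpha^\circ}$, and $\varepsilon$ is arbitrary. The constants depend on $W^\star$ only through $\Gamma$, the feature moments, $B_W$ and $A$. \qed

\section{Lower Bound Analysis}\label{app:lower}

\subsection{The Construction}

The state is $x=(y,z)\in\R^2$, with $x_0=0$. A control is either a vector $u\in\R^{1+d}$, with $\phi(x,u)=u$, or a symbol $\mathrm{stop}_k$, with $\phi=0$. The models are
\[
W_\theta=\begin{pmatrix}1&0\\0&\theta^\top\end{pmatrix},\qquad \mathcal W=\{W_\theta:\|\theta\|\le\kappa\},\qquad \kappa=\min\{K,1\}.
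\]

For each real \emph{level} $k\ge1$, let $\chi_k(\xi)=\min\{1,(\xi-k+1)_+\}$. This ramp rises from $0$ at $k-1$ to $1$ at $k$. For $v\in\{\pm d^{-1/2}\}^d$, the policy $\pi_{k,v}$ acts as follows.
\begin{itemize}
\item At steps $h\le H-3$ it plays $(Ly_h,0)$. As a result, $\xi:=Ly_{H-2}/K$ is standard normal.
\item At step $H-2$ it plays $(\psi_k(\xi),\chi_k(\xi)v)$.
\item At step $H-1$ it plays $\mathrm{stop}_k$.
\end{itemize}
An idle policy $\pi_0$ plays $0$ until the last step and then $\mathrm{stop}_0$. The function $\psi_k$ and a constant $b$ depend on the class:
\begin{align*}
\text{(Lip):}\quad&\psi_k(\xi)=K(\xi-\chi_k(\xi)), & b&=\frac K{1-\iota},\ \text{ where }\iota=\frac1{p(1+K^2)};\\
\text{(Gro):}\quad&\psi_k(\xi)=\kappa k\,\mathbf 1\{\xi\ge k\}, & b&=\frac{1+\kappa^2}{2\kappa}.
\end{align*}

In the first case, the curve $\xi\mapsto(\psi_k(\xi),\langle\theta,v\rangle\chi_k(\xi))$ has speed $K$ off the ramp and speed $|\langle\theta,v\rangle|\le K$ on it. So (Lip) holds. In the second case $|\psi_k(\xi)|\le K|\xi|=L|y_{H-2}|$, so (Gro) holds with $R=1$. In both cases the law of the features does not depend on $\theta$, and their moments are bounded uniformly in $k$, $v$ and $d$. In particular, $\gamma_T=O(d\log T)$.

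Under $\pi_{k,v}$, let $E_k=\{y_{H-1}>bk\}$ and define
\[
P_k=\Pr(E_k),\qquad S_k=P_k^{-1/p}\Pr(E_k\cap\{\xi\ge k\}),\qquad I_k=e^{-(k-1)^2/2}.
\]
These do not depend on $\theta$ or $v$. The number $S_k\le1$ measures the cost at stake in one episode, and $I_k\ge\E\chi_k(\xi)^2$ bounds the information gained.

The cost $c_k$ is zero on vector controls. On the symbols it is
\[
c_k(x,\mathrm{stop}_j)=\begin{cases}P_k^{-1/p}\,\mathbf 1\{y>bk,\ z<0\},& j=k,\\ 1,&j=0,\\ 2,&\text{otherwise}.\end{cases}
\]
Assumption~\ref{asm:moment} holds with $M=1$ for the policies of level $k$, and with $M=2$ for all the policies.

\begin{lemma}[Size of the Stake]\label{lem:stake}
Let $\alpha$ be $\aL$ or $\aG$, according to the class, and suppose $\alpha>1/2$. Then $S_k\ge\exp(-(1-\alpha)k^2/2-Ck)$ for all $k\ge1$, where $C$ depends only on $p$ and $K$.
\end{lemma}

\begin{proof}
Under (Lip), $\psi_k(\xi)\le K\xi$, so $P_k\le\exp(-b^2k^2/(2(1+K^2)))$. On $\{\xi\ge k\}$ we have $\psi_k(\xi)\ge K(k-1)$, so $\Pr(E_k\cap\{\xi\ge k\})\ge\bar\Phi(k)\bar\Phi((b-K)k+K)$. By \eqref{eq:tail},
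\[
\log S_k\ge-\frac{k^2}2\big(1+(b-K)^2-\iota b^2\big)-Ck .
\]
Finally, $(b-K)^2-\iota b^2=-K^2\iota/(1-\iota)=-\rho/(\rho+p-1)$.

Under (Gro), we have $b\ge\kappa$ and $1+(b-\kappa)^2=b^2$. Here $\Pr(E_k\cap\{\xi\ge k\})=\bar\Phi(k)\bar\Phi((b-\kappa)k)$, and $P_k$ exceeds this by at most $\bar\Phi(bk)$. By \eqref{eq:tail}, the first probability is at least $e^{-b^2k^2/2-Ck}$, and $P_k\le2e^{-b^2k^2/2}$. Thus
\begin{equation}\label{eq:jump}
\log S_k\ge-\frac{k^2}2\Big(1-\frac1p\Big)b^2-Ck .
\end{equation}
Finally, $b^2=1/(4\bar\rho(1-\bar\rho))$.
\end{proof}

\begin{lemma}[Stake Against Information]\label{lem:assouad}
Let $c^t=c_{k_t}$ for a fixed sequence of levels, and let $\Pi$ be a set of the above policies that contains every $\pi_{k_t,v}$. Call episode $t$ a \emph{probe} if $\pi^t=\pi_{j,v}$ with $j\ne k_t$. Suppose an algorithm makes at most $n$ probes in expectation under every model in $\mathcal W$. Then
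\[
\sup_{\mathcal W}\Reg\ge\frac\delta9\sum_{t<T}S_{k_t},\qquad\text{where }\ \delta=\min\Big\{\kappa,\ \frac d{2\sqrt{n+\sum_{t<T}I_{k_t}}}\Big\}.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\{\pm\delta d^{-1/2}\}^d$. We have
\[
J^{\pi_{k,v}}(c_k,W_\theta)=P_k^{-1/p}\,\E\big[\mathbf 1(E_k)\,\bar\Phi(\langle\theta,v\rangle\chi_k(\xi))\big].
\]
This is smallest at $v=\theta/\delta$, where it is at most $1/2$. Let $v^t$ be the vector in $\pi^t$, or a fixed vertex if $\pi^t=\pi_0$. We claim that the regret of episode $t$ is at least
\begin{equation}\label{eq:hamming}
\n(1)\,S_{k_t}\big(\delta-\langle\theta,v^t\rangle\big)=\n(1)\,S_{k_t}\frac{2\delta}d\,\#\{i:v_i^t\theta_i<0\}.
\end{equation}
For a policy of level $k_t$, the regret is the expectation of a nonnegative difference. Restrict it to $\{\xi\ge k_t\}$ and use $-\bar\Phi'\ge\n(1)$ on $[-1,1]$. Every other policy has regret at least $1/2>2\n(1)$, so the claim holds for it too.

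Now flip the sign of $\theta_i$. In each episode this changes only the conditional mean of $z_{H-1}$, by $2\delta\chi/d$, where $\chi$ is the ramp value used in that episode ($\chi=0$ for $\pi_0$). By the chain rule, the Kullback--Leibler divergence between the laws of the two full records is at most
\[
\frac{2\delta^2}{d^2}\Big(n+\sum_{t<T}I_{k_t}\Big)\le\frac12 .
\]
Pinsker's inequality bounds their total variation distance by $1/2$. Hence $\Pr(v_i^t\theta_i<0)\ge1/4$ for all $i$ and $t$. Average \eqref{eq:hamming} and use $\n(1)/2>1/9$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:fixed}(ii)}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a single level $k$, the cost $c_k$, and the class $\Pi=\{\pi_{k,v}\}_v$. There are no probes, so $n=0$.

(i) If $\alpha=1/2$, take $k=1$. Then $S_1$ is a positive constant and $\delta\ge\kappa d/(2\sqrt T)$, so Lemma~\ref{lem:assouad} gives $\Omega(d\sqrt T)$. If $\alpha>1/2$, take $k=1+\sqrt{2\log(T/d^2)}$. Then $TI_k=d^2$ and $\delta\ge\kappa/2$. By Lemmas~\ref{lem:stake} and~\ref{lem:assouad}, the regret is at least $T(d^2/T)^{1-\alpha}e^{-Ck}$.

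(ii) We modify the (Gro) construction so that the controls are bounded. The policies play $0$ at steps $h\le H-3$, and $\xi=y_{H-2}$. Set
\[
R_0=\sqrt{R^2-1},\qquad\kappa=\sqrt{p-1},\qquad k=2R_0/\kappa,
\]
and subtract $R_0$ from both $\psi_k$ and the threshold $bk$. Then $\psi_k=\pm R_0$, so the vector controls can be restricted to the ball of radius $R$. The shift changes neither \eqref{eq:jump} nor the proof of Lemma~\ref{lem:assouad}.

The hypothesis on $T$ gives $TI_k\ge d^2$, so $\delta\ge\kappa d/(2\sqrt{TI_k})$. Also $(1-1/p)b^2=p/4$. The regret is therefore at least
\[
\frac\kappa{18}\,d\sqrt T\,\frac{S_k}{\sqrt{I_k}}\ge d\sqrt T\exp\Big(\frac{2-p}8k^2-C_pk\Big).
\]
Substituting $k^2=4(R^2-1)/(p-1)$ and enlarging $C_p$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Take $d=1$, and let $\Pi$ contain $\pi_0$ and the policies of all levels. For the general case, use the (Gro) construction with $L=1$. The law of the features does not depend on $\theta$, so part (i) holds uniformly on $\mathcal W$.

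For $a\in(0,1]$, consider the levels $k_t=1+\sqrt{2a\log(t+1)}$. Then $I_{k_t}=(t+1)^{-a}$, and Lemma~\ref{lem:stake} gives
\[
\sum_{t<T}I_{k_t}\le T^{1-a+o(1)},\qquad\sum_{t<T}S_{k_t}\ge T^{1-a(1-\alpha)-o(1)}.
\]

For the first sequence take $a=1/(1+2\alpha)$, so that $1-a=\alpha^\circ$. Every probe has regret at least $1$. So either the worst-case regret exceeds $T^{\alpha^\circ}$, or Lemma~\ref{lem:assouad} applies with $n=T^{\alpha^\circ}$. In the latter case its lower bound has exponent
\[
1-a(1-\alpha)-\frac{1-a}2-o(1)=\alpha^\circ-o(1).
\]

For the second sequence take $a=1$. In every model $W$, a probe costs $2$ and the idle policy costs $1$. An algorithm that only runs policies optimal for some $W$ therefore never probes. Lemma~\ref{lem:assouad} with $n=0$ gives $T^{\alpha-o(1)}$.
\end{proof}

\section{Technical Lemmas}

The case $w=1$ of the next lemma is the Harnack inequality of \citet{fywang} for the Gaussian kernel.

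\begin{lemma}[Interpolated Harnack Inequality]\label{lem:harnack}
For bounded $g\ge0$, any points $m,\tilde m$, and any $w\in[0,1]$,
\[
G(m)^p\le\Psi(m)^{1-w}\,\Psi(\tilde m)^w\exp\big(\Lambda_w\|m-\tilde m\|^2/2\big).
\]
\end{lemma}

\begin{proof}
Since $s=p/(1+\tau)$, we can factor
\[
g^s\n_m=(g^p\n_m)^{\frac{1-w}{1+\tau}}\ (g^p\n_{\tilde m})^{\frac w{1+\tau}}\ \big(\n_m\,(\n_m/\n_{\tilde m})^{w/\tau}\big)^{\frac\tau{1+\tau}} .
\]
The three outer exponents sum to one. Integrate, apply H\"older's inequality, and raise both sides to the power $1+\tau$. Completing the square gives $\int\n_m(\n_m/\n_{\tilde m})^r=\exp(r(1+r)\|m-\tilde m\|^2/2)$. Taking $r=w/\tau$ yields the claim.
\end{proof}

\begin{lemma}[Pr\'ekopa--Leindler Inequality]\label{lem:pl}
Let $\omega\in(0,1)$, and let $f_0,f_1,f_2\ge0$ be measurable functions on $\R^n$. If $f_0(\omega x+(1-\omega)y)\ge f_1(x)^\omega f_2(y)^{1-\omega}$ for all $x,y$, then $\int f_0\ge(\int f_1)^\omega(\int f_2)^{1-\omega}$.
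\end{lemma}

\end{document}
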